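# Accessibility from Lie brackets of depth 2n for polynomial systems, and finiteness of the accessibility index for smooth o-minimal systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polynomial control-affine system with $n$ states, the accessibility rank test may require Lie brackets of depth exponential in $n$. It is shown that the outcome of the test, at every point and every depth $k\le\infty$, can be recovered from the brackets of depth at most $2n$ without further differentiation. The tool is a complex scaling limit in which $k$ appears only as an exponent. For systems of degree $d$, it follows that the complex singular set at each depth has degree at most $((2n+1)d)^{2n}$. For rational data, the rank at depth $k$ can be certified in the existential theory of the reals, with size polynomial in the input and in $\log k$. Hence accessibility from a point lies in $\exists\mathbb R\cap\forall\mathbb R$, deciding whether the accessibility index is at least a given integer is $\exists\mathbb R$-complete, and the index can be computed in polynomial space. A separate argument shows that for smooth systems definable in an o-minimal structure, the rank test ends at a finite depth, uniformly in definable families.

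## 1. Introduction

An analytic system is accessible from a point exactly when its iterated Lie brackets span the tangent space there [2]. At a generic point the brackets of depth less than $n$ suffice. At special points much deeper brackets may be needed, and the largest depth needed is called the accessibility index $r^*$.

Sarafrazi, Kotta and Bartosiewicz [1] gave algorithms that compute $r^*$ and the set $S_\infty$ of singular points of a polynomial system. They also proved that $r^*$ is finite for analytic systems that can be immersed into polynomial ones. Their algorithm for $r^*$ generates all brackets up to depth $r^*$. This depth can exceed $d^n$ for systems of degree $d$ (Example 2), and the number of brackets is exponential in the depth. Two questions therefore remain. Are the deep brackets needed at all? And how far does finite determination extend when there is no Noetherian ring of coefficients?

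Upper bounds on the depth go back to Risler [3] and Gabrielov [4], and the underlying multiplicity estimates were sharpened by Binyamini [5]. Sontag [6] showed that accessibility of bilinear systems is decidable in polynomial time. For polynomial vector fields, Clemente [7], building on Novikov and Yakovenko [8], decided the vanishing of all iterated Lie derivatives of a function at a point in doubly exponential space. The closest predecessor of our approach is Gabrielov's formula [4, Theorems 1 and 2]. It expresses the order of a function along a single trajectory, assumed finite, through Euler characteristics of sets defined by the first $n$ derivatives of a deformation. It is an alternating sum of solution counts, and it does not supply a short certificate.

The main idea of this paper is to give a derivative of order $j$ the weight $\tau^{j-N}$ and let $\tau\to0$. The derivatives of order less than $N$ vanish at a point exactly when all the weighted derivatives can stay bounded on approach to it. This involves arbitrarily long derivatives. However, at a *generic* point of the limit it is enough to check one derivative of each member of a coordinate system. A pointwise question thus becomes a generic one, and short brackets suffice (Theorems 3.2 and 4.1).

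This gives a degree bound for the singular sets that does not depend on the depth. Combined with a family of sparse polynomial inputs, it certifies both upper and lower bounds on the rank at any depth (Theorem 4.5). It also determines the complexity of the accessibility index (Corollary 4.6).

For the second question, we prove that the rank test ends at a bounded depth in every o-minimally definable family of smooth systems (Theorem 5.1). For a single definable analytic system, this can be deduced from the descending chain condition for analytic zero sets [9, 10]. A uniform bound on ordinary orders of vanishing in polynomially bounded structures is due to Miller [11]. Our theorem requires neither analyticity nor polynomial boundedness.

Section 2 fixes notation, and Section 3 proves the scaling criterion. Polynomial systems are treated in Section 4 and non-polynomial systems in Section 5. The Appendix states the standard facts that are used.

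## 2. Preliminaries

Consider the system
$$\Sigma:\quad \dot x=X_0(x)+\sum_{i=1}^m u_iX_i(x),\qquad x\in D\subset\mathbb R^n, \tag{1}$$
with $D$ open and the $X_i$ smooth, that is, infinitely differentiable. For polynomial systems we take $D=\mathbb R^n$. Vector fields act on functions as derivations.

A bracket $[X_{i_1},[\dots,[X_{i_j},X_l]\dots]]$ has *depth* $j$. Let $C^k(x)$ be the span of the values at $x$ of the brackets of depth at most $k$, where $0\le k\le\infty$, and put $C^{-1}(x)=0$. Following [1], let
$$S_k=\{x:\dim C^k(x)<n\}.$$
If $S_\infty\ne D$, the *accessibility index* $r^*$ is the supremum of the $k$ for which $S_{k-1}\neq S_k$. For a polynomial system, $S_k^{\mathbb C}\subset\mathbb C^n$ is defined by the same rank condition.

**Definition 1.** A *test pair* in dimension $q$ consists of finitely many vector fields $Y_i$ and functions $p_j$ of $y=(y_1,\dots,y_q)$. For a word $w=i_1\dots i_h$, put $|w|=h$ and $Y_w=Y_{i_1}\cdots Y_{i_h}$. The *order* of the pair at $y$ is
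$$\operatorname{ord}(y)=\min\{|w|:\ Y_wp_j(y)\ne0\text{ for some }j\}\in\mathbb N\cup\{\infty\}.$$
For a polynomial pair, put $Z_N=\{y\in\mathbb C^q:\operatorname{ord}(y)\ge N\}$.

The *lift* of $\Sigma$ is the pair in dimension $q=2n$ given by
$$y=(x,\lambda),\qquad Y_i=\big(X_i,\,-(\partial X_i/\partial x)^{T}\lambda\big),\qquad p_j=\langle\lambda,X_j(x)\rangle .$$
Since $Y_i\langle\lambda,X\rangle=\langle\lambda,[X_i,X]\rangle$ for every vector field $X$, we have
$$\lambda\perp C^k(x)\iff\operatorname{ord}(x,\lambda)\ge k+1. \tag{2}$$

The following is a weakened form of [4, Theorem 5].

**Theorem 2.1** (Gabrielov). *For a polynomial system of degree at most $d$, where $d\ge1$, one has $C^k(x)=C^\infty(x)$ for all $x$ whenever $k\ge(2^n(n+3)d)^{2n}$.*

In complexity statements, polynomials have rational coefficients and are given by arithmetic circuits, which covers the usual lists of monomials. Integers are written in binary. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals, and $\forall\mathbb R$ consists of their complements [12]. Real solvability of quadratic equations is $\exists\mathbb R$-complete [12], and $\exists\mathbb R\subset\mathrm{PSPACE}$ [13]. To prove membership in $\exists\mathbb R$, one may guess polynomially many bits before constructing the sentence [14].

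**Remark 1.** Adjoin the equation $\dot x_{n+1}=1$ to (1). The new rank at depth $k$ is one more than the rank of the strong accessibility distribution of order $k$ of $\Sigma$. The results below therefore apply to strong accessibility, with $n+1$ in place of $n$.

## 3. Generic versus pointwise vanishing

Fix a polynomial test pair and $1\le N\le\infty$. Let $A=\mathbb C[y,\tau]$, and put
$$(D_i,\varphi_j)=\begin{cases}(\tau Y_i,\ \tau^{-N}p_j),&N<\infty,\\ (Y_i,\ \tau^{-1}p_j),&N=\infty.\end{cases} \tag{3}$$
The $D_i$ are derivations of $A[1/\tau]$ that preserve $A$ and kill $\tau$. Whenever $|w|<N$, the polynomial $Y_wp_j$ equals $D_w\varphi_j$ times a positive power of $\tau$.

**Definition 2.** Let $F$ be a finite list of elements of $A[1/\tau]$ that includes $y_1,\dots,y_q$. Its *limit set* $\Gamma(F)$ is the set of finite limits of $F(y,\tau)$ along complex sequences with $0\ne\tau\to0$.

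The set $\Gamma(F)$ is the fibre $\tau=0$ of the irreducible variety with coordinate ring $\mathbb C[F,\tau]$. The other fibres are the graphs $F(\mathbb C^q,\tau)$. Hence $\Gamma(F)$ is empty or algebraic of pure dimension $q$, and the elements of $\mathbb C[F,\tau]$ are functions on it. The construction is a weighted version of the deformation to the normal cone [15].

**Lemma 3.1.** *Suppose that $\mathbb C[F,\tau]$ contains all the $\varphi_j$, elements $\xi_1,\dots,\xi_q$, and all the $D_i\xi_l$. Let $W\subset\Gamma(F)$ be an irreducible subvariety on which $\xi_1,\dots,\xi_q$ are algebraically independent. Then $y(W)\subset Z_N$.*

**Proof.** Let $\mathfrak q\ni\tau$ be the prime ideal of $W$. Choose a valuation ring $V$ of $\mathbb C(y,\tau)$ that contains $\mathbb C[F,\tau]$ and whose maximal ideal contracts to $\mathfrak q$.

Every nonzero polynomial in $q+1$ variables has the form $\tau^eP$ with $P(\cdot,0)\ne0$, and then $P(\xi,\tau)$ is a unit of $V$. Thus $\xi_1,\dots,\xi_q,\tau$ are algebraically independent, and $V$ induces the $\tau$-adic valuation on $\mathbb C(\xi,\tau)$. The field $\mathbb C(y,\tau)$ is a finite extension of $\mathbb C(\xi,\tau)$.

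Let $\Omega$ be the algebraic closure of $\mathbb C(\xi)$. By Proposition A.1(i), we can embed $\mathbb C(y,\tau)$ into the Puiseux series in $\tau$ over $\Omega$, so that $V$ consists of the elements with no negative exponents. Each derivation $\partial/\partial\xi_l$ extends uniquely to $\Omega$ and to $\mathbb C(y,\tau)$. By uniqueness, it acts on these series coefficient by coefficient, so it preserves $V$. Therefore
$$D_i=\sum_l(D_i\xi_l)\frac{\partial}{\partial\xi_l}$$
also preserves $V$.

It follows that $D_w\varphi_j\in V$ for words of every length. For $|w|<N$ this gives $Y_wp_j\in\tau V\cap\mathbb C[y]\subset\mathfrak q$, as required. ∎

**Definition 3.** Let $F_N$ be the list consisting of $y$ and all $D_w\varphi_j$ with $|w|\le q$. An irreducible component of $\Gamma(F_N)$ is *horizontal* if its image still has dimension $q$ after the coordinates with $|w|=q$ are discarded.

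**Theorem 3.2.** *For every polynomial test pair and every $1\le N\le\infty$,*
$$Z_N=\bigcup_{W}y(W),$$
*where $W$ runs over the horizontal components of $\Gamma(F_N)$.*

**Proof.** On a horizontal component, choose $q$ algebraically independent functions $\xi_l$ among the coordinates that are kept. Each $D_i\xi_l$ is an entry of $F_N$ or an element of $A$. Lemma 3.1 then gives $y(W)\subset Z_N$.

Conversely, let $y^*\in Z_N$. Let $B$ be the $A$-algebra generated by all the $D_w\varphi_j$. It is finitely generated. For finite $N$ this holds because the generators with $|w|\ge N$ lie in $A$, and for $N=\infty$ it follows from Hilbert's basis theorem. So $B$ is an affine domain of dimension $q+1$, and it is stable under the $D_i$.

Substituting $y=y^*$ maps $B$ into $\mathbb C[\tau]$. Setting $\tau=0$ afterwards gives a maximal ideal $\mathfrak n\ni\tau$. Let $\mathfrak q\subset\mathfrak n$ be a prime minimal over $\tau B$. By Krull's principal ideal theorem, the fraction field $\kappa$ of $B/\mathfrak q$ has transcendence degree $q$. By Proposition A.1(ii), the $D_i$ preserve $\mathfrak q$, so they act on $\kappa$.

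Let $\kappa_h$ be the algebraic closure in $\kappa$ of the subfield generated by $y$ and the $D_w\varphi_j$ with $|w|<h$. Then $D_i\kappa_h\subset\kappa_{h+1}$. If $\kappa_h=\kappa_{h+1}$, this field is stable under the $D_i$ and contains the $\varphi_j$, so it equals $\kappa$. The transcendence degree therefore increases at each step until $\kappa$ is reached, and $\kappa_q=\kappa$.

Hence $\mathfrak q\cap\mathbb C[F_N,\tau]$ defines a horizontal component. It contains the point defined by $\mathfrak n$, which lies over $y^*$. ∎

**Example 1.** Let $q=1$, $Y=d/dy$ and $p=y^M$, with $M\ge2$ and $N$ finite. Then
$$F_N=(y,\ \tau^{-N}y^M,\ M\tau^{1-N}y^{M-1}).$$
The second coordinate has a nonzero limit only if $y$ is of size $|\tau|^{N/M}$. The third is then of size $|\tau|^{1-N/M}$. So a horizontal component exists exactly when $M\ge N$, and one derivative detects a zero of any order.

## 4. Polynomial systems

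### 4.1. Singular points at every depth

The *degree* of a complex algebraic set means the sum of the degrees of its irreducible components.

**Theorem 4.1.** *Let $\Sigma$ be polynomial of degree at most $d$, where $d\ge1$, and let $0\le k\le\infty$. Form the list consisting of $x$, $\lambda$ and the functions*
$$\tau^{\,j-k-1}\langle\lambda,X(x)\rangle,\qquad X\text{ a bracket of depth }j\le2n,$$
*where the factor is $\tau^{-1}$ if $k=\infty$.*

*(a) One has $\lambda\perp C^k(x)$ if and only if $(x,\lambda)$ lies under a horizontal component of the limit set of this list.*

*(b) The degree of $S_k^{\mathbb C}$ is at most $((2n+1)d)^{2n}$.*

**Proof.** Part (a) is Theorem 3.2 for the lift, combined with (2).

The entries of the list have degree at most $1+d+2n(d-1)\le(2n+1)d$ in $(x,\lambda)$. By Bézout's theorem, each graph with $\tau\ne0$ has degree at most $((2n+1)d)^{2n}$. By Proposition A.1(iii), so does the limit set. The closed set $S_k^{\mathbb C}$ is the union of the closures of the projections of those horizontal components on which $\lambda\not\equiv0$. Linear projection does not increase the degree, which proves (b). ∎

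In particular, $S_\infty$ can be found by one saturation, one decomposition into irreducible components and a projection. No stopping test is involved.

**Example 2.** Let $n\ge2$. Take a drift $X$ and the input fields $p\,\partial/\partial x_l$, $1\le l\le n$. Put $J_k=\langle p,Xp,\dots,X^kp\rangle$ and $J_{-1}=0$. By induction, all brackets of depth at most $k$, except $X$ itself, have coefficients in $J_k$. Moreover,
$$\operatorname{ad}_X^k(p\,\partial/\partial x_l)\equiv (X^kp)\,\partial/\partial x_l \pmod{J_{k-1}}.$$
Thus $S_k$ is the zero set of $J_k$.

For $X=(1,x_1^d,\dots,x_{n-1}^d)^T$ and $p=x_n^d$, the origin requires depth $d+d^2+\dots+d^n$.

For $X=(x_1^2,\dots,x_n^2)^T$ and $p=\sum_{i\le h}(x_i-x_{h+i})$, with $h=\lfloor n/2\rfloor$, the singular points are those at which the two blocks of $h$ variables have equal power sums. So $S_\infty^{\mathbb C}$ consists of $h!$ linear subspaces.

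Finally, let $P$ have $d$ distinct roots. The driftless system with fields $P(x_i)\,\partial/\partial x_l$, $1\le i,l\le n$, has $d^n$ singular points. Consequently, for $d\ge2$ the largest possible degree of $S_\infty^{\mathbb C}$ is $(nd)^{\Theta(n)}$.

### 4.2. Certificates of vanishing

The next proof treats generic and infinitesimal parameters by the methods of Koiran [16] and of Bürgisser and Cucker [17].

**Proposition 4.2.** *Given finitely many rational polynomial test pairs in a common dimension $q$, each with a positive integer $N$, deciding whether their sets $Z_N$ have a common real point is in $\exists\mathbb R$.*

**Proof.** *Step 1: a short list of functions.* Consider one pair. For a word $w=i_1\dots i_s$ with $s\le h$, let $G_{h,w}$ be the coefficient of $t^h$ in $e^{tY_{i_1}}\cdots e^{tY_{i_s}}$. It is a linear combination of operators $Y_{w'}$ with $|w'|=h$.

Conversely, $Y_{i_1}\cdots Y_{i_h}$ is the coefficient of $t_1\cdots t_h$ in the degree $h$ part of $e^{t_1Y_{i_1}}\cdots e^{t_hY_{i_h}}$. This coefficient is an alternating sum of the values of that part on $\{0,1\}^h$. The two families of operators therefore have the same span.

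The function $G_{h,w}p_j$ is a Taylor coefficient of $p_j$ composed with $s$ flows. Picard iteration modulo $t^{h+1}$ computes it by a circuit of size polynomial in $h$ and the input size.

Guess $\xi=(\xi_1,\dots,\xi_q)$ among the functions $y_l$ and $\tau^{h-N}G_{h,w}p_j$ with $h<q$, and put
$$F=\big(y,\ (\varphi_j)_j,\ \xi,\ (D_i\xi_l)_{i,l}\big).$$
By repeated squaring of $1/\tau$, this list has a circuit of polynomial size. It has two properties.

1. For every guess, each component of $\Gamma(F)$ on which $\xi$ is dominant projects into $Z_N$. This is Lemma 3.1.
2. If $y^*\in Z_N$, then for some guess such a component contains a point over $y^*$. Indeed, take the horizontal component given by Theorem 3.2. By the equality of spans, $\xi$ can be chosen algebraically independent on it. The inclusion $\mathbb C[F,\tau]\subset\mathbb C[F_N,\tau]$ maps it into a component of $\Gamma(F)$ of the required kind.

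*Step 2: the sentence.* Introduce positive parameters $R,\delta,\theta,\tau$, and vectors $\eta^1,\dots,\eta^q\in\mathbb R^q$ with positive entries. Let $\Theta$ state that there exist a real $y$ with $|y|\le R$ and, for each pair, complex points $y^0,\dots,y^q$ such that
$$|y^b-y|\le\delta,\qquad |F(y^b,\tau)|\le R\qquad(0\le b\le q),$$
$$|\xi(y^b,\tau)-\xi(y^0,\tau)-\eta^b|\le\theta\qquad(1\le b\le q).$$
We ask whether $\Theta$ holds for
$$1\gg R^{-1}\gg\delta\gg\eta^1_1\gg\dots\gg\eta^q_q\gg\theta\gg\tau>0. \tag{4}$$
This means that each parameter ranges over all values that are sufficiently small in terms of the preceding ones. By Proposition A.2, the question reduces in polynomial time to an existential sentence.

*Step 3: soundness.* Suppose that the answer is yes. Fix suitable $R$ and $\delta$. Each entry of $\eta$ ranges over an interval, so we can choose the $q^2$ entries algebraically independent over $\mathbb Q$. Let $\tau\to0$ and then $\theta\to0$. Compactness gives a real $y$ with $|y|\le R$ and, for each pair, points $\gamma^0,\dots,\gamma^q\in\Gamma(F)$ satisfying
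$$|y(\gamma^b)-y|\le\delta,\qquad \xi(\gamma^b)-\xi(\gamma^0)=\eta^b,$$
where $\eta^0=0$.

The set $\Gamma(F)$ is defined over $\mathbb Q$. So $\xi$ maps its non-dominant components into a hypersurface defined over $\mathbb Q$. Suppose that all the $\gamma^b$ lay on such components. The entries of the vectors $\xi(\gamma^b)$ would generate a field of transcendence degree at most $(q+1)(q-1)<q^2$. This is impossible, since that field contains the entries of $\eta$.

By property 1, $y$ is within $\delta$ of each set $Z_N$. Letting $\delta\to0$ with $R$ fixed gives a common real point.

*Step 4: completeness.* Let $y^*$ be a common real point. For each pair, take the guess, the component $W$ and the point $\gamma^*$ given by property 2. Let $R$ exceed every $|\gamma^*|+1$.

Arbitrarily close to $\gamma^*$ there is a point $\gamma^0$ at which $\xi|_W$ is a local isomorphism. Given $\delta$, all sufficiently small $\eta$ can therefore be realized as differences $\xi(\gamma^b)-\xi(\gamma^0)$, with $\gamma^b\in W$ and $|\gamma^b-\gamma^*|<\min(\delta,1)$.

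A nonconstant function on an irreducible complex variety is an open map. Applying this to $\tau$, we see that each $\gamma^b$ is approximated to any prescribed accuracy by points $F(y^b,\tau)$, for all sufficiently small $\tau>0$. Hence $\Theta$ holds in the range (4). ∎

### 4.3. Certificates of non-vanishing

A shortest word with $Y_wp_j(y)\ne0$ may be exponentially long. We first show that it can be chosen with few changes of letter. The proof is a graded form of Krener's argument [18].

**Lemma 4.3.** *Suppose that a real polynomial pair has finite order $\nu$ at $y\in\mathbb R^q$. Then*
$$Y_{i_1}^{a_1}\cdots Y_{i_q}^{a_q}p_j(y)\ne0$$
*for some indices and some nonnegative exponents with $a_1+\dots+a_q=\nu$.*

**Proof.** Let $\mathfrak a_h$ be the ideal of real polynomials $g$ such that $Y_wg(y)=0$ whenever $|w|<h$. The $Y_i$ induce derivations of degree $-1$ of the graded algebra $\mathcal G=\bigoplus_h\mathfrak a_h/\mathfrak a_{h+1}$. Every nonzero homogeneous element is mapped to a nonzero constant by some word. So no nonzero proper graded ideal is stable under all the $Y_i$.

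For $I=(i_1,\dots,i_s)$, define a graded homomorphism $\phi_I:\mathcal G\to\mathbb R[t_1,\dots,t_s]$. It sends the class of $g\in\mathfrak a_h$ to the degree $h$ part of
$$\big(e^{t_1Y_{i_1}}\cdots e^{t_sY_{i_s}}g\big)(y). \tag{5}$$
Its kernel $\mathfrak p_I$ is prime. Any $q+1$ series of the form (5) are algebraically dependent, and hence so are their lowest homogeneous parts. Thus $\mathcal G/\mathfrak p_I$ has transcendence degree at most $q$.

Append an index $i$ to $I$. Evaluating and differentiating at $t_{s+1}=0$ gives
$$\mathfrak p_{Ii}\subset\mathfrak p_I,\qquad Y_i\mathfrak p_{Ii}\subset\mathfrak p_I.$$
If $\mathfrak p_I\ne0$, the first inclusion must be strict for some $i$, and the transcendence degree then increases. Starting from the empty sequence, we reach $\mathfrak p_I=0$ in at most $q$ steps. Apply this $\phi_I$ to a $p_j$ whose class in $\mathfrak a_\nu/\mathfrak a_{\nu+1}$ is nonzero, and select a nonzero coefficient. ∎

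**Definition 4.** Let $k\ge0$ be an integer and $E=(k+1)^{q+1}$. A *probe of level $k$* consists of indices $i_1,\dots,i_q,j$, integers $e_1,\dots,e_q\in[E,2E]$ and real numbers $c_1,\dots,c_q$. Its *response* at $y$ is the Taylor series of $p_j(y(t))$, where
$$\dot y(t)=\sum_{l=1}^q c_l\,t^{e_l-1}Y_{i_l}(y(t)),\qquad y(0)=y .$$

**Lemma 4.4.** *For a real polynomial pair the following hold.*

*(a) If $M<(k+1)E$, the coefficient of $t^M$ in the response is a linear combination of the values $Y_wp_j(y)$ with $|w|\le k$. Its coefficients depend only on the probe and on $M$.*

*(b) If $\operatorname{ord}(y)\le k$, then for some probe one of these Taylor coefficients is nonzero.*

**Proof.** Iterated integration gives the Chen–Fliess expansion
$$p_j(y(t))=\sum_{h\ge0}\ \sum_{l_1,\dots,l_h}\frac{c_{l_1}\cdots c_{l_h}\ t^{\,e_{l_1}+\dots+e_{l_h}}}{e_{l_1}(e_{l_1}+e_{l_2})\cdots(e_{l_1}+\dots+e_{l_h})}\;Y_{i_{l_1}}\cdots Y_{i_{l_h}}p_j(y). \tag{6}$$
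Part (a) follows because every $e_l\ge E$.

For (b), take the indices and the exponent vector $a$ from Lemma 4.3. The coefficient of the monomial $c^a$ in (6) has the form $R_a(e)\,t^{a\cdot e}$, where $R_a$ is a rational function. Let all the ratios $e_{l+1}/e_l$ tend to infinity. In $e^aR_a(e)$ only the nondecreasing sequence $(l_1,\dots,l_h)$ survives, and the limit is
$$\frac{Y_{i_1}^{a_1}\cdots Y_{i_q}^{a_q}p_j(y)}{a_1!\cdots a_q!}\ne0 .$$
So $R_a\ne0$.

A common denominator of the terms of $R_a$ is the product of the forms $b\cdot e$ over the integer vectors $b\neq0$ with $0\le b\le a$. It has fewer than $T=(k+1)^q$ factors. The numerator thus has degree less than $T$, and it is nonzero at some $e\in\{E,\dots,E+T-1\}^q$. For this $e$,
$$a\cdot e\le k(E+T-1)<(k+1)E .$$
The coefficient of $t^{a\cdot e}$ in (6) is now a nonzero polynomial in $c$. Choose a real $c$ at which it does not vanish. ∎

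### 4.4. The rank test and the accessibility index

**Theorem 4.5.** *Extend the existential theory of the reals by conditions*
$$\dim C^k(x)=\rho$$
*and their negations. Here $x$ is a tuple of variables, each condition refers to a rational polynomial system given in the input, and $k$ is a binary integer or $\infty$. Deciding the truth of the extended sentences is still in $\exists\mathbb R$.*

**Proof.** The degree of a circuit is at most exponential in its size. By Theorem 2.1, we can therefore replace $k=\infty$ by an integer with polynomially many bits.

Guess the value of every dimension and the sign of every polynomial in the sentence, and check that these values satisfy its Boolean structure. Each sign condition becomes an equation after a variable is added. An equation $p=0$ is a condition $\operatorname{ord}\ge1$.

It remains to express each guessed dimension by polynomially many conditions $\operatorname{ord}\ge N$, using further guesses and real variables. All the pairs can be placed on the space of all variables by giving their fields zero components in the unused directions. Proposition 4.2 then completes the proof.

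*Upper bound.* By (2), $\dim C^k(x)\le\rho$ holds exactly when there are $n-\rho$ independent covectors $\mu_a$ with $\operatorname{ord}(x,\mu_a)\ge k+1$. Independence is expressed by the existence of vectors $z_b$ with $\langle\mu_a,z_b\rangle=\delta_{ab}$.

*Lower bound.* We claim that $\dim C^k(x)\ge\rho$ holds exactly when there are covectors $\lambda_1,\dots,\lambda_\rho$, probes $\Pi_1,\dots,\Pi_\rho$ of level $k$ for the lift, and integers $0\le M_a<(k+1)E$ such that
$$\text{the response of }\Pi_a\text{ at }(x,\lambda_b)\text{ is }\delta_{ab}\,t^{M_a}+O(t^{M_a+1})\qquad(a\le b). \tag{7}$$

By Lemma 4.4(a), the coefficient of $t^{M_a}$ in the response of $\Pi_a$ at $(x,\lambda)$ equals $\langle\lambda,v_a\rangle$ for some $v_a\in C^k(x)$. If (7) holds, the matrix $(\langle\lambda_b,v_a\rangle)$ is triangular with unit diagonal. The $v_a$ are then independent.

Conversely, suppose that $\dim C^k(x)\ge\rho$. Choose a $\rho$-dimensional space $U_1$ of covectors that meets $C^k(x)^\perp$ only in $0$. Given a nonzero subspace $U_a\subset U_1$, Lemma 4.4(b) supplies a probe $\Pi_a$ whose response has order less than $(k+1)E$ at some element of $U_a$. Let $M_a$ be the least order of this response on $U_a$.

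The response is linear in $\lambda$, so the coefficient of $t^{M_a}$ is a nonzero linear form on $U_a$. Choose $\lambda_a\in U_a$ at which this form equals 1, and let $U_{a+1}$ be its kernel. After $\rho$ steps we obtain (7), which proves the claim.

Guess the indices and integers in (7), and treat the $c_l$ and $\lambda_b$ as real variables. Each condition in (7) says that the pair consisting of the single field and the single function
$$\frac{\partial}{\partial t}+\sum_l c_lt^{e_l-1}Y_{i_l},\qquad p_j-\delta_{ab}t^{M_a}$$
has order at least $M_a+1$ at the point $(x,\lambda_b,c,t)$ with $t=0$. All exponents have polynomially many bits, so these pairs have circuits of polynomial size. ∎

**Corollary 4.6.** *For polynomial systems with rational coefficients:*

*(a) Given a rational point $x_0$, an integer $\rho$ and $k\le\infty$, deciding whether $\dim C^k(x_0)=\rho$ is in $\exists\mathbb R\cap\forall\mathbb R$. So is deciding accessibility from $x_0$.*

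*(b) For generically accessible systems, deciding whether $r^*\ge k$ is $\exists\mathbb R$-complete. It is already hard for $k=1$ and quadratic driftless systems that are accessible everywhere.*

*(c) The index of a generically accessible system can be computed in polynomial time with an $\exists\mathbb R$ oracle, and hence in polynomial space.*

**Proof.** For (a), apply Theorem 4.5 to the condition and to its negation.

The inequality $r^*\ge k$ says that some $x$ satisfies $\dim C^{k-1}(x)\ne n$ and $\dim C^\infty(x)=n$. So it is in $\exists\mathbb R$. For hardness, take quadratic polynomials $Q_j(x)$ and two further variables $y,z$. Consider the driftless system with fields
$$\partial/\partial x_i,\qquad \partial/\partial y,\qquad y\,\partial/\partial z,\qquad Q_j(x)\,\partial/\partial z .$$
Here $S_1$ is empty, and $S_0$ is nonempty exactly when the $Q_j$ have a common real zero. This proves (b).

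Part (c) follows by binary search below the bound of Theorem 2.1. ∎

## 5. Non-polynomial systems

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. One such structure contains the exponential, the logarithm, real powers and all analytic functions restricted to compact boxes [10].

**Theorem 5.1.** *Let $\Sigma_a$ be a family of systems (1) on open sets $D_a\subset\mathbb R^n$, definable in an o-minimal expansion of the real field. Suppose that each system is smooth in $x$. Then there is an integer $r$ such that*
$$C_a^r(x)=C_a^\infty(x)\qquad\text{for all }a\text{ and all }x\in D_a .$$
*In particular, the sets $S_\infty$ form a definable family, and the accessibility indices, where defined, are uniformly bounded.*

**Proof.** Pass to the lift, translate $(x,\lambda)$ to the origin, and include it in the parameter $a$. By (2), it suffices to show that in a definable family of smooth test pairs near $0\in\mathbb R^q$, the finite values of $\operatorname{ord}_a(0)$ are bounded. By Proposition A.3(i), we may assume that the exponential is definable. We bound the order by a definable function that takes only rational values.

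For $\nu=(\nu_0,\dots,\nu_q)\in[1,\infty)^{q+1}$, $L\ge1$ and $\tau>0$, define subsets $V_0\supset\dots\supset V_q$ of the domain. First put
$$V_0=\{y:\ |y|\le L\tau,\ \ |p_j(y)|\le L\tau^{\nu_0}\text{ for all }j\}.$$
For $s\ge1$, a point $y\in V_{s-1}$ belongs to $V_s$ if for every $i$ there exist $y'\in V_{s-1}$ and $\varepsilon$ with
$$L^{-1}\tau^{\nu_s}\le\varepsilon\le L\tau^{\nu_s},\qquad |y'-y-\varepsilon Y_i(y)|\le L\tau^{2\nu_s}. \tag{8}$$
Call $\nu$ *admissible* if, for some $L$, we have $0\in V_q$ for all sufficiently small $\tau$. Written out, this asks for a fixed finite number of points and step lengths satisfying the displayed inequalities. The function
$$\beta(a)=\inf\{\max_s\nu_s:\ \nu\text{ is not admissible}\}\in[1,\infty]$$
is definable.

*Step 1: $\operatorname{ord}_a(0)\le\beta(a)$.* Suppose that $\operatorname{ord}_a(0)\ge\nu_0$. In (8), let $y'$ be obtained by following the flow of $Y_i$ for time $\varepsilon=\tau^{\nu_s}$. Every point that occurs is reached from $0$ by at most $q$ flows, each of duration at most $\tau$. By Taylor's formula in the durations, $p_j=O(\tau^{\nu_0})$ at these points. So $\nu$ is admissible.

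*Step 2: if the order is finite, then so is $\beta(a)$.* Identify the data with their Taylor series. In $\mathbb R[[y]]$ put
$$I_0=\sqrt{\langle p_j\rangle},\qquad I_s=\sqrt{\big\langle I_{s-1},\ Y_iI_{s-1}\ (\text{all }i)\big\rangle}.$$
Since the order is finite, no prime containing the $p_j$ is stable under all the $Y_i$.

No minimal prime $\mathfrak p$ of $I_{s-1}$ contains $I_s$. To see this, choose $g\notin\mathfrak p$ lying in all the other minimal primes. For $h\in\mathfrak p$ we have $gh\in I_{s-1}$. If $I_s\subset\mathfrak p$, then $Y_i(gh)\in\mathfrak p$, and so $Y_ih\in\mathfrak p$. This would make $\mathfrak p$ stable.

The dimension therefore drops at every step. Since $I_0\ne0$, we get $I_q=\langle1\rangle$.

Choose an integer $e\ge1$ such that each $I_s^e$ lies in the ideal under the corresponding radical sign, and put $\nu_s=(2e)^{q-s}$. Represent formal series by smooth functions, using Borel's lemma. Flat errors are negligible, because $|y|\le L\tau$ on $V_0$. We claim that, for each fixed $L$,
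$$h=O(\tau^{\nu_s/e})\ \text{ uniformly on }V_s,\qquad\text{for every }h\in I_s. \tag{9}$$
For $s=0$ this follows from the definition of $V_0$. Assume it for $s-1$, and let $h\in I_{s-1}$. At the points in (8), both $h(y)$ and $h(y')$ are $O(\tau^{2\nu_s})$. Also,
$$h(y')-h(y)=\varepsilon\,Y_ih(y)+O(\tau^{2\nu_s}).$$
Thus $h$ and $Y_ih$ are $O(\tau^{\nu_s})$ on $V_s$, and (9) follows by the choice of $e$.

Taking $h=1\in I_q$ shows that $V_q$ is empty for small $\tau$. So this $\nu$ is not admissible.

*Step 3: finite values of $\beta$ are rational.* Fix $a$ and an integer $R>\beta(a)$. On the box $[1,R]^{q+1}$, admissibility is unchanged if the data are replaced by their Taylor polynomials of degree $2R$, since the errors can be absorbed into $L$. Make this replacement.

Let $(\mathcal H,v)$ be the valued field of germs in Proposition A.3(ii). By definable choice, $\nu$ is admissible exactly when the required points and positive step lengths can be chosen in $\mathcal H$ with
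$$v(y)\ge\omega,\qquad v(p_j(y))\ge\nu_0,\qquad v(\varepsilon)=\nu_s,\qquad v(y'-y-\varepsilon Y_i(y))\ge2\nu_s,$$
where $\omega=1$.

Now let $\omega$ vary. By Proposition A.3(iii), the set of $(\omega,\nu)$ for which these conditions are solvable is a Boolean combination of linear inequalities with rational slopes. The automorphisms $\tau\mapsto\tau^c$ of $\mathcal H$ show that this set is invariant under positive scaling. It is therefore determined by its germ at the origin, and the inequalities can be taken homogeneous.

Setting $\omega=1$, we find that the non-admissible vectors in the box are described by linear inequalities with rational coefficients. Hence $\beta(a)\in\mathbb Q$.

The finite values of $\beta$ form a definable subset of $\mathbb Q$. By o-minimality this set is finite. By Steps 1 and 2, its maximum bounds every finite order. ∎

**Example 3.** Consider $\dot x_1=u$, $\dot x_2=\psi(x_1)$, where $\psi(t)=e^{-1/t^2}$ and $\psi(0)=0$. The system is smooth and definable. Its brackets are $\psi^{(k)}\,\partial/\partial x_2$, up to sign, and the ratio
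$$|\psi^{(k+1)}|\big/\max_{j\le k}|\psi^{(j)}|$$
is unbounded near $0$. So the chain of bracket modules, used in [1] for polynomial systems, never stabilizes here, even over the smooth functions. Theorem 5.1 cannot be obtained from finite generation.

This system is accessible from the origin although its rank there is 1. Without analyticity the rank condition is only sufficient for accessibility, and Theorem 5.1 concerns that condition. Definability cannot be dropped, since [1] gives an analytic system with $r^*=\infty$.

## 6. Conclusion

For polynomial systems, the whole accessibility filtration can be read from weighted limits of the brackets of depth at most $2n$. This bounds the degrees of the complex singular sets. For rational data it also shows that testing a lower bound on the accessibility index is exactly as hard as real polynomial feasibility. For smooth o-minimal systems, the rank test ends at a uniformly bounded depth even when the bracket modules are not finitely generated.

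The certificates consist of real numbers, and no polynomial-time method of finding them is claimed. The exact complexity of accessibility from a single point is not settled here, and the bound in Theorem 5.1 is not effective.

## Appendix

**Proposition A.1.**

*(i) Let $K$ be a field of characteristic zero. Every extension of the $\tau$-adic valuation of $K(\tau)$ to a finite extension field is induced by an embedding into the Puiseux series over $\overline K$.*

*(ii) In a Noetherian $\mathbb Q$-algebra, a derivation that preserves an ideal preserves its minimal primes* [19].

*(iii) Let an irreducible subvariety of $\mathbb C^M\times\mathbb C$ dominate the last factor. Then the degree of every fibre is at most the degree of the generic fibre* [15, Chapter 10].

Part (i) combines the Newton–Puiseux theorem with the conjugacy of extensions of a valuation.

**Proposition A.2** (cf. [16, 17]). *Let $\Theta(\varepsilon_1,\dots,\varepsilon_r)$ be an existential formula over the reals with rational circuits. Whether it holds for $1\gg\varepsilon_1\gg\dots\gg\varepsilon_r>0$ reduces in polynomial time to an existential sentence.*

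**Proof.** Introduce variables for the gates. By effective quantifier elimination [20, Chapter 14], $\Theta$ is equivalent to a Boolean combination of sign conditions on integer polynomials in $\varepsilon$. Their degrees and coefficient bit sizes are at most $2^P$, with $P$ polynomial in the input size.

For a sufficiently large polynomial $P'$, put
$$\varepsilon_1=2^{-2^{P'}},\qquad \varepsilon_{i+1}=\varepsilon_i^{2^{P'}}.$$
In each of the polynomials above, the monomial that dominates in the iterated limit is, at this point, at least $1/\varepsilon_1$ times every other monomial. The number $1/\varepsilon_1$ exceeds the sum of the absolute values of the coefficients. So all signs agree with their limiting values. The point is defined by $rP'$ squarings, and these equations are appended to $\Theta$. ∎

**Proposition A.3.**

*(i) An o-minimal expansion of the real field remains o-minimal when the exponential is added* [21].

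*(ii) The real field with all real power functions is o-minimal. Its definable germs at $0^+$ form a real closed field $\mathcal H$. Every nonzero germ $h$ is asymptotic to $c\,\tau^{v(h)}$ with $c\neq0$, and $v$ is a convex valuation with value group $\mathbb R$* [22].

*(iii) In a real closed field with a nontrivial convex valuation, every definable subset of a power of the value group is definable in that group, viewed as an ordered $\mathbb Q$-vector space* [23].
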